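# Sample-Dependent Data Size Selection for Over-the-Air Aggregation of Gaussian Gradients: The Optimal SNR Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated learning, devices transmit their local gradients simultaneously and a base station estimates the weighted average. An et al. reduced the mean-squared error (MSE) of this step by choosing each device's data size according to the channels. We determine how much more can be gained if a device chooses its data size after looking at its samples.

We assume Gaussian sample gradients of fixed dimension $d$, one channel use per coordinate, and a fixed number of devices with comparable gains and datasets. The required amount of data lies between the largest dataset and the total, with constant-factor margins. Let $\eta$ be the normalized inverse signal-to-noise ratio (SNR). With sizes that do not depend on the samples, the least normalized MSE of any code is of order $\eta$ at high SNR. With sample-dependent sizes and large enough datasets, it is $\eta^2$ for $d=1$ and $\eta^{d/(d-1)}$ for $d\ge2$, up to logarithmic factors. We also find its dependence on the dataset size.

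In our scheme, each device stops sampling when its running mean comes close to a lattice. The lower bound covers all local size rules and all nonlinear codes. For a prior at least as wide as the sampling error, the same exponents govern the excess error in estimating the true gradient under an average sample budget. For that criterion and large datasets, we obtain the exact order when $d\le2$.

**Index Terms**—Over-the-air computation, federated learning, data size selection, stopping times, lower bounds.

## I. Introduction

Each iteration of federated learning (FL) requires a base station (BS) to average gradients computed on many devices. Over-the-air computation lets the wireless channel perform the addition, at the price of receiver noise and unequal channel gains. The usual remedy is power control [2], [3].

An et al. [1] added a second design variable: the number $S_k$ of samples that device $k$ uses. These sizes set the weights of the average, so they can be matched to the channels, provided that their sum reaches a threshold. The authors of [1] also suggest the method for fusing sensor measurements.

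In [1], the sizes are fixed before any sample is seen. A data size, however, has a second effect. As $S_k$ varies, the local gradient moves along a random path, and the device can stop at a point that is easy to communicate. We show that this improves the SNR exponent of the error, and we determine by exactly how much.

### A. Main Contributions

All results concern the Gaussian model of Section II at high SNR, with a fixed dimension and a fixed number of devices.

- **A scheme with a better exponent:** For large datasets, a causal stopping rule lowers the normalized MSE from order $\eta$ to $\eta^{\Delta}$, up to a logarithmic factor. Here $\Delta=2$ for $d=1$ and $\Delta=d/(d-1)$ for $d\geq 2$. The scheme needs no extra bandwidth or feedback, and the BS is never told the sizes.
- **A lower bound for all codes:** The exponent $\Delta$ cannot be improved, even if each device inspects its whole dataset before choosing its size. The bounds also match for smaller datasets, up to a logarithmic factor.
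- **A gain in estimating the true gradient:** The MSE of [1] is measured against a target that moves with the sizes. We prove the same bounds for the excess error against the true gradient, with every inspected sample charged to an average budget. For large datasets, this error is $\Theta(\eta^2\ln^2(1/\eta))$ when $d=1$ and $\Theta(\eta^2\ln^4(1/\eta))$ when $d=2$.

### B. Related Work

The works [1]–[3] optimize linear transceivers. For fixed observations, Gastpar [4] proved that linear transmission is optimal among all codes in a symmetric Gaussian sensor network. Tian et al. [5] extended this to networks that satisfy a matching condition. Lattice codes for computing sums go back to Nazer and Gastpar [6], and [7], [8] are recent nonlinear designs. In all these works, the data to be aggregated are fixed independently of their values. In our model, Theorem 1 shows that every scheme with this property has error at least of order $\eta$.

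The closest idea is level-triggered sampling. Fellouris [9] used it for decentralized estimation. Guo and Kostina [10] showed that sampling a Wiener process at threshold crossings removes the quantization error and gains a factor of five over deterministic sampling. We borrow the principle of stopping on a codepoint. In [9] and [10], a stream of messages is sent and the receiver sees their timing. Here the devices transmit once, simultaneously, and the unknown stopping times are themselves a source of error. This error determines the exponent.

Morris and Strack [11] use Skorokhod embedding to shape a posterior by stopping. Sequential one-bit mean estimation [12] adapts the quantizer applied to each sample.

Our hitting estimates use the classical moment method [14] and are discrete versions of Wiener sausage estimates [13]. Lemma 3 is a two-point argument in the style of Le Cam [15]. To our knowledge, the exponent $\Delta$ and its converse are new.

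### C. Paper Organization

Section II formulates the two problems. Section III states the theorems and the tools. Sections IV and V prove the upper and lower bounds. Section VI tabulates the exponents, and Section VII concludes. The lemmas are proved in the appendices.

## II. System Model and Problem Formulation

There are $K\ge2$ devices. Device $k$ holds an ordered list of $D_k$ samples, with gradients

$$g_{k,l}=\theta+\xi_{k,l}\in\mathbb R^d,\qquad l=1,\dots,D_k .$$

The true gradient is $\theta\sim\mathcal N(0,\tau^2I)$, where $\tau\ge0$. The vectors $\xi_{k,l}\sim\mathcal N(0,I)$ are independent of each other and of $\theta$. For $\tau=0$, the devices' gradients are independent, which is the setting in which the MSE expression of [1] has no cross terms.

Let $\nabla_k(s)=s^{-1}\sum_{l\le s}g_{k,l}$. Device $k$ selects a size $S_k\in\{0,\dots,D_k\}$. As in [1], the desired aggregate is

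$$z=\frac1S\sum_{k=1}^K\sum_{l\le S_k}g_{k,l},\qquad S=\sum_{k=1}^K S_k .$$

Device $k$ transmits $x_k\in\mathbb R^d$ with $\mathbb E\|x_k\|^2\le dP$. This power constraint replaces the bound on the amplification factor in [1], because we allow nonlinear transmitters. The BS receives

$$y=x+n,\qquad x=\sum_k h_kx_k,$$

where $n\sim\mathcal N(0,I)$ is independent noise, and it outputs $\psi(y)$. All parties know the system parameters. They may also use a common random seed $\omega$ that is independent of $(\theta,\xi,n)$.

The integer $N$ is the required amount of data, called $S_T$ in [1]. For a fixed $\kappa\in(0,1/2)$, we assume

$$\kappa N\le D_k\le(1-\kappa)N,\qquad \sum_kD_k\ge(1+\kappa)N,\qquad \kappa\le h_k\le1/\kappa. \tag{1}$$

Thus no device can supply the data alone, and some data can be left unused. The default data sizes in [1] are of this type: $K=20$, $D_k\approx4000$ and $N=40000$.

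**Problem 1 (aggregation MSE).** Let $(S_k,x_k)$ be any measurable function of $\omega$ and $g_{k,1},\dots,g_{k,D_k}$. Define

$$E_1=\inf\ N\,\mathbb E\|\psi(y)-z\|^2\qquad\text{subject to } S\ge N\text{ almost surely}.$$

For the second problem, assume $N\tau^2\ge1$ and put $\alpha=\tau^{-2}\le N$. A centralized learner that reads $N$ samples has Bayes risk $d/(N+\alpha)$.

**Problem 2 (excess estimation error).** Given $\omega$, let $S_k$ be a stopping time of $g_{k,1},g_{k,2},\dots$, and let $x_k$ depend only on the samples that device $k$ has read. Define

$$E_2=\inf\ N\left(\mathbb E\|\psi(y)-\theta\|^2-\frac d{N+\alpha}\right)\qquad\text{subject to }\mathbb E S\le N .$$

Both infima range over size rules, transmitters and receivers. A scheme is *oblivious* if its sizes depend only on $\omega$ and the system parameters, as in [1]. Let $E_1^{\rm o}$ and $E_2^{\rm o}$ be the infima over oblivious schemes, whose transmitters and receivers remain arbitrary.

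Throughout, constants depend only on $d$, $K$ and $\kappa$. This includes those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$.

## III. Optimal Error and Solution Structure

### A. Main Results

Define

$$\eta=\frac{1+N\tau^2}{P},\qquad \Lambda=\ln\frac1\eta,$$

together with the following exponents.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\nu$ | $1/2$ | $1$ | $d-1$ |
| $\Delta=d/\nu$ | $2$ | $2$ | $d/(d-1)$ |
| $\gamma$ | $2$ | $4$ | $d/(d-1)$ |

Let

$$\Phi=\min\Big\{\eta,\ \max\big\{\eta^{\Delta},\ (\eta^d/N^2)^{1/(d+1)}\big\}\Big\}. \tag{2}$$

For $\eta\le1$ we have $\eta^2\le\Phi\le\eta$. If also $N\ge\eta^{-2}$, then $\Phi=\eta^\Delta$.

**Theorem 1.** *Assume (1). There are constants $N_0$ and $\eta_0>0$ such that, whenever $N\ge N_0$ and $\eta\le\eta_0$,*

$$E_1^{\rm o}\asymp\eta,\qquad \Phi\lesssim E_1\lesssim\Phi\Lambda^{\gamma}.$$

*If also $N\tau^2\ge1$, the same bounds hold for $E_2^{\rm o}$ and $E_2$.*

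**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $N\tau^2\ge1$, $N\ge\eta^{-2}$ and $d\in\{1,2\}$. Then*

$$E_2\asymp\eta^2\Lambda^{2d}.$$

The exponent can be understood informally as follows. Measure gradients in units of $N^{-1/2}$ and aim for an error of size $\varepsilon$. An unreported change of $\varepsilon N$ samples perturbs the weights by about $\varepsilon$, so this is all the freedom a device has. For $d\ge3$, the $\varepsilon$-neighborhood of its path over these samples has volume about $\varepsilon^{d-1}$, compared with $\varepsilon^d$ for a single point. The channel supports about $\eta^{-d/2}$ codepoints per unit volume. The path therefore reaches a codepoint when $\varepsilon^{d-1}\approx\eta^{d/2}$.

### B. Hitting Probabilities

For an integer $L\ge1$ and $r>0$, define

$$G(L,r)=1+\sum_{j=1}^{L-1}\min\Big\{1,\Big(\frac{r^2N}{j}\Big)^{d/2}\Big\},\qquad V(L,r)=\frac{Lr^d}{G(L,r)}.$$

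Also put

$$L_\varepsilon=\lceil\varepsilon N\rceil,\qquad H(\varepsilon)=\max\big\{\varepsilon^d,\ \min\{N\varepsilon^{d+1},\varepsilon^{\nu}\}\big\}.$$

For every $\lambda\ge1$, the definitions give

$$V(L,\lambda r)\le\lambda^dV(L,r),\qquad H(\lambda\varepsilon)\ge\lambda^\nu H(\varepsilon),\qquad H(\sqrt\Phi)=\eta^{d/2}. \tag{3}$$

**Lemma 1.** *Let $\ell(\varepsilon)=\ln(1/\varepsilon)$ if $d=2$, and $\ell(\varepsilon)=1$ otherwise.*

*(a) For $0<\varepsilon\le1/2$, we have $H(\varepsilon)/\ell(\varepsilon)\lesssim V(L_\varepsilon,\varepsilon)\lesssim H(\varepsilon)$.*

*(b) If $r^2N\le L/2$, then $V(L,r)\lesssim\sqrt{L/N}$ for $d=1$, and $V(L,r)\lesssim \dfrac{L/N}{\ln(L/(r^2N))}$ for $d=2$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $U_0\in\mathbb R^d$ have density at most $f$. Let the increments $U_{j+1}-U_j\sim\mathcal N(0,v_jI)$ be independent of each other and of $U_0$, with $v_j\le4/N$. Then, for every point $c$,*

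$$\Pr\Big(\min_{0\le j<L}\|U_j-c\|\le r\Big)\lesssim f\,V(L,r).$$

*Proof:* See Appendix B. ∎

### C. Resolution of the Receiver

Fix a deterministic receiver $\psi$. Call a pair of vectors $(x,v)$ *$u$-accurate* if $\mathbb E_n\|\psi(x+n)-v\|^2\le u^2$.

**Lemma 3.** *Fix $u>0$, and partition $\mathbb R^d$ into a grid of half-open cubes of diameter $R$. Each cube $Q$ can be assigned a point $c_Q$ such that every $u$-accurate pair $(x,v)$ with $x\in Q$ satisfies*

$$\|v-c_Q\|\le2u\,e^{R^2/8}.$$

*Proof:* See Appendix C. ∎

### D. Decomposition of the Estimation Error

In Problem 2, fix $\omega$ and take one sequence $g_1,g_2,\dots$ that is i.i.d. $\mathcal N(\theta,I)$ given $\theta$. Deal its terms to device 1 until that device stops, then to device 2, and so on. Given $\theta$, the terms after a stopping time are again i.i.d. and independent of the past. This procedure therefore reproduces the joint law of $\theta$ and the samples read. The total $S$ is a stopping time of the single sequence. Put

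$$m_s=\frac{g_1+\dots+g_s}{s+\alpha}.$$

**Lemma 4.** *The cost of any scheme in Problem 2 equals*

$$N\,\mathbb E\|\psi(y)-m_S\|^2+\frac{dN}{(N+\alpha)^2}\left(\mathbb E\frac{(S-N)^2}{S+\alpha}+N-\mathbb ES\right). \tag{4}$$

*Moreover, when started at any deterministic $s\ge N/2$, the process $\sqrt N\,m_s$ satisfies the assumptions of Lemma 2 with $f\lesssim(1+N\tau^2)^{-d/2}$.*

*Proof:* See Appendix D. ∎

## IV. Upper Bounds: Stopping Near a Lattice

### A. The Scheme

Choose integers $N_k$ with sum $N$ and $|N_k-ND_k/\sum_jD_j|<1$. By (1), for $N\ge N_0$ there is a constant $c_0>0$ such that

$$N_k\ge c_0N,\qquad D_k-N_k\ge c_0N .$$

Define the scaled running mean $U_k(s)=(N_k/\sqrt N)\nabla_k(s)$, and set

$$A=\frac{a_0}{\sqrt\eta},\qquad \delta=\frac{4\sqrt\Lambda}{A},\qquad \varepsilon=\lambda_0\Lambda^{\gamma/2}\sqrt\Phi,\qquad L=L_\varepsilon .$$

We choose the constants in this order: $a_0$ small, $\lambda_0\geq1$ large, and $\eta_0$ small. Both $\delta$ and $\varepsilon$ tend to zero with $\eta$, uniformly in $N$. We may therefore assume $\delta\le1$ and $\eta\le\varepsilon\le1/2$.

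By Lemma 1(a) and (3),

$$V(L,\varepsilon)\gtrsim\frac{\lambda_0^\nu\Lambda^{\gamma\nu/2}\eta^{d/2}}{\ell(\varepsilon)}\ge\lambda_0^\nu(\eta\Lambda)^{d/2}.$$

For large $\lambda_0$, this gives $V(L,\varepsilon)\ge\delta^d$. Since also $V(L,\varepsilon)\lesssim H(\varepsilon)\le\varepsilon^{d/2}$, we have $\varepsilon\gtrsim\delta^2$. Hence

$$V(L,\varepsilon)\ge\delta^d,\qquad L/N\gtrsim\delta^2. \tag{5}$$

Let $\mathcal T=\delta\mathbb Z^d+[-\varepsilon,\varepsilon]^d$.

**Algorithm 1 (lattice stopping).**

1. Device $k$ begins with a size $s_k\in[N_k/2,N_k]$, specified below.
2. It takes $S_k$ to be the first $s\in[s_k,D_k]$ with $U_k(s)\in\mathcal T$. If there is none, it takes $S_k=D_k$.
3. It rounds $U_k(S_k)$ to the nearest $q_k\in\delta\mathbb Z^d$ and transmits $x_k=Aq_k/h_k$.
4. The BS rounds $y/A$ to the nearest $\hat q\in\delta\mathbb Z^d$ and sets $\hat z=\hat q/\sqrt N$.
5. The BS outputs $\hat z$ in Problem 1 and $N\hat z/(N+\alpha)$ in Problem 2.

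Since $c_0N/2\le S_k\le N$, Doob's maximal inequality gives

$$\mathbb E\|\nabla_k(S_k)-\theta\|^4\lesssim N^{-2}. \tag{6}$$

Thus $\mathbb E\|q_k\|^2\lesssim1+N\tau^2$, with a constant that does not depend on $a_0$ or $\lambda_0$. The power constraint holds when $a_0$ is small.

The oblivious upper bounds follow at once. Take $S_k=N_k$, $x_k=AU_k(N_k)/h_k$ and $\hat z=y/(A\sqrt N)$, with the outputs of step 5. This linear scheme has cost $d/A^2\lesssim\eta$ in Problem 1. By (4), its cost in Problem 2 is no larger.

### B. The Selected Data Sizes

We will choose the starting sizes so that

$$\mathbb E(S_k-N_k)^4\lesssim(\varepsilon N)^4,\qquad \Pr\big(U_k(S_k)\notin\mathcal T\big)\lesssim\varepsilon^2. \tag{7}$$

We also require $S_k\ge N_k$ in Problem 1 and $\mathbb ES_k=N_k$ in Problem 2.

If $2\varepsilon\ge\delta$, then $\mathcal T=\mathbb R^d$, and $s_k=N_k$ meets all these requirements. Suppose from now on that $2\varepsilon<\delta$. Since $V(1,\varepsilon)=\varepsilon^d$, (5) forces $L\ge2$. Hence $\varepsilon N>1$ and $L\le2\varepsilon N$.

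**Lemma 5.** *Suppose that (5) holds and $2\varepsilon<\delta$. Let $N_k/2\le s\le D_k-2L$. Given $\theta$ and the first $s$ samples of device $k$, the probability that $U_k(s+i)\in\mathcal T$ for some $L\le i<2L$ is at least a constant $c_1>0$.*

*Proof:* See Appendix E. ∎

Applying Lemma 5 to successive blocks of $2L$ samples gives

$$\Pr(S_k-s_k\ge2jL)\le(1-c_1)^j,\qquad j=0,1,\dots$$

The event on the left is empty if $s_k+2jL>D_k$. Consequently, $\mathbb E(S_k-s_k)^4\lesssim L^4$, and $\mathbb E(S_k-s_k)\le C_1L$ for an integer constant $C_1$. The probability of not entering $\mathcal T$ by size $D_k$ is at most

$$(1-c_1)^{\lfloor c_0N/(2L)\rfloor}\le(1-c_1)^{\lfloor c_0/(4\varepsilon)\rfloor}\lesssim\varepsilon^2 .$$

For Problem 1, take $s_k=N_k$.

For Problem 2, consider the two starting sizes $N_k$ and $N_k-C_1L$. Both are at least $N_k/2$ when $\eta_0$ is small. The first gives $\mathbb ES_k\ge N_k$, and the second gives $\mathbb ES_k\le N_k$. The device chooses between them with an independent coin, biased so that $\mathbb ES_k=N_k$. In both problems, (7) follows.

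### C. Error Analysis

Let $e=\hat q-\sum_kq_k$. The differences $S_k/S-N_k/N$ sum to zero, so

$$\sqrt N(z-\hat z)=\sqrt N\sum_k\Big(\frac{S_k}S-\frac{N_k}N\Big)\big(\nabla_k(S_k)-\theta\big)+\sum_k\big(U_k(S_k)-q_k\big)-e. \tag{8}$$

We bound the three terms in turn.

*Unknown weights.* We have $|S_k/S-N_k/N|\le(|S_k-N_k|+|S-N|)/N$. By (6), (7) and the Cauchy–Schwarz inequality, the first term has mean square $O(\varepsilon^2)$.

*Rounding.* The norm $\|U_k(S_k)-q_k\|$ is at most $\sqrt d\,\varepsilon$ when $U_k(S_k)\in\mathcal T$, and at most $\sqrt d$ always. By (7), the second term has mean square $O(\varepsilon^2)$.

*Channel noise.* The sum $\sum_kq_k$ is a lattice point. Therefore $e_i=0$ unless $|n_i|\ge A\delta/2=2\sqrt\Lambda$, and in that case $|e_i|\le2|n_i|/A$. This event has probability at most $2\eta^2$. By Cauchy–Schwarz, $\mathbb E\|e\|^2\lesssim\eta/A^2\lesssim\eta^2\le\varepsilon^2$.

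Together these give $E_1\le N\mathbb E\|z-\hat z\|^2\lesssim\varepsilon^2\asymp\Phi\Lambda^\gamma$.

In Problem 2, the same bound on $N\mathbb E\|z-\hat z\|^2$ holds. Here $m_S=Sz/(S+\alpha)$ and $S\ge N/2$, so

$$\|m_S-\psi(y)\|\le\|z-\hat z\|+\frac{2\alpha|S-N|}{N^2}\|z\| .$$

By (6) and $\alpha\le N$, we have $\mathbb E\|z\|^4\lesssim\alpha^{-2}$. By (7) and Cauchy–Schwarz, the first term of (4) is then $O(\varepsilon^2+\alpha\varepsilon^2/N)=O(\varepsilon^2)$. The second term of (4) is $O(\varepsilon^2)$ by (7) and $\mathbb ES=N$.

This proves the upper bounds in Theorems 1 and 2. ∎

## V. Lower Bounds for All Codes

Consider a scheme of cost at most $\varepsilon^2$, where $\varepsilon>0$ is now arbitrary. We may assume that $\varepsilon$ is below a small constant, since otherwise the bounds are immediate. The power constraints and (1) give $\mathbb E\|x\|^2\lesssim P$.

By (3), the bound $\varepsilon^2\gtrsim\Phi$ will follow once we show

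$$H(\varepsilon)\gtrsim\eta^{d/2}. \tag{9}$$

### A. Lower Bound for Problem 2

By (4), $\mathbb ES\le N$ and $\alpha\le N$,

$$N\mathbb E\|\psi(y)-m_S\|^2\le\varepsilon^2,\qquad \mathbb E\frac{(S-N)^2}{S+\alpha}\le4\varepsilon^2N .$$

Fix a seed for which these two bounds and the bound on $\mathbb E\|x\|^2$ all hold within a factor of three. Note that $S+\alpha\le(K+1)N$. By Markov's inequality, there is a constant $B\geq1$ such that, with probability at least $1/2$,

$$|S-N|\le B\varepsilon N,\qquad\|x\|\le B\sqrt P,\qquad (x,m_S)\text{ is }(B\varepsilon/\sqrt N)\text{-accurate}.$$

On this event, $S$ belongs to one of $O(1)$ fixed runs of $L_\varepsilon$ consecutive integers, each starting at or above $N/2$.

Let $1\le R\le\sqrt P$. Only $O((\sqrt P/R)^d)$ grid cubes of diameter $R$ meet the ball $\|x\|\le B\sqrt P$. By Lemma 3, on the same event $\sqrt N\,m_S$ lies within

$$r=2B\varepsilon e^{R^2/8}$$

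of one of that many fixed points. Lemmas 2 and 4 and a union bound give

$$\tfrac12\lesssim(\sqrt P/R)^d\,(1+N\tau^2)^{-d/2}\,V(L_\varepsilon,r).$$

Equivalently,

$$V(L_\varepsilon,r)\gtrsim(R^2\eta)^{d/2}. \tag{10}$$

Taking $R=1$ and using (3) and Lemma 1(a) proves (9).

For an oblivious scheme, $S$ is constant once the seed is fixed. We may then replace $L_\varepsilon$ by $1$ in (10). Since $V(1,r)=r^d$, this gives $\varepsilon^2\gtrsim\eta$.

*Proof of the lower bound in Theorem 2.* Let the cost be $\varepsilon_*^2$, and put $\varepsilon=\max\{\varepsilon_*,\eta\}$. If $\varepsilon>\sqrt\eta$, the claim is immediate. Otherwise, take $R=\sqrt\Lambda$, which is allowed because $P\ge1/\eta$.

Then $r=2B\varepsilon\eta^{-1/8}$. Since $\varepsilon N\ge1$, we have $L_\varepsilon\asymp\varepsilon N$. For small $\eta$,

$$\frac{L_\varepsilon}{r^2N}\ge\frac{\eta^{1/4}}{4B^2\varepsilon}\ge\eta^{-1/8}\ge2 .$$

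Lemma 1(b) gives $V(L_\varepsilon,r)\lesssim\sqrt\varepsilon$ for $d=1$, and $V(L_\varepsilon,r)\lesssim\varepsilon/\Lambda$ for $d=2$. In both cases, (10) yields $\varepsilon\gtrsim\eta\Lambda^d$. For small $\eta$ this forces $\varepsilon>\eta$, so $\varepsilon_*=\varepsilon\gtrsim\eta\Lambda^d$. ∎

### B. Lower Bound for Problem 1

In Problem 1, the sizes need not concentrate, so the preceding argument does not apply. Instead, we pair one device's data with two different realizations of the other devices' data. The two resulting aggregates determine both that device's local sum and its size.

*Step 1: Three events for each device.* Put

$$W_k(s)=N^{-1/2}\sum_{l\le s}\xi_{k,l},\qquad\mu=\frac{K+1}{\kappa},$$

and let $\mathbf e_1$ be the first unit vector. For $\sigma\in\{-1,0,1\}$, define

$$F_k^\sigma=\big\{\|W_k(s)-\sigma\mu(s/N)\mathbf e_1\|\le1\ \text{ for all }0\le s\le D_k\big\}.$$

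The walk $W_k$ has the law of Brownian motion sampled at the times $s/N\le1$. On $[0,1]$, Brownian motion stays within distance one of any fixed linear path from the origin with positive probability. Hence there is a constant $p_0\in(0,1)$ with $\Pr(F_k^\sigma)\ge p_0^{1/K}$ for all $k$ and $\sigma$.

*Step 2: Fixing the seed and $\theta$.* Fix a seed for which $S\ge N$ almost surely and the bounds on the cost and on $\mathbb E\|x\|^2$ hold within a factor of two. Call $(\theta,\xi)$ *good* if

$$S\ge N,\qquad\|x\|\le B\sqrt P,\qquad(x,z)\text{ is }(B\varepsilon/\sqrt N)\text{-accurate},$$

and *bad* otherwise. Choose the constant $B$ so that $\Pr(\text{bad})\le p_0^2/12$.

Apply Lemma 3 with $R=1$. A good outcome with $x\in Q$ satisfies

$$\sqrt N\|z-c_Q\|\le3B\varepsilon. \tag{11}$$

Let $\mathcal Q(\theta)$ be the set of cubes that meet the ball $\|x\|\le B\sqrt P$ and satisfy $\sqrt N\|c_Q-\theta\|\le K+\mu+3B$. There are $O(P^{d/2})$ cubes meeting the ball. Each satisfies the second condition with probability $O((1+N\tau^2)^{-d/2})$ over $\theta$. Thus $\mathbb E|\mathcal Q(\theta)|\lesssim\eta^{-d/2}$.

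By Markov's inequality, we can fix $\theta$ such that

$$|\mathcal Q(\theta)|\lesssim\eta^{-d/2},\qquad\Pr(\text{bad}\mid\theta)\le p_0^2/4,\qquad\Pr(S\ge N\mid\theta)=1 .$$

The sizes are now independent. The smallest values that they take with positive probability must therefore sum to at least $N$. After relabeling the devices, $S_1\ge N/K$ almost surely.

*Step 3: Two realizations of the other devices.* For each $\sigma=\pm1$, the event $\bigcap_{k\ge2}F_k^\sigma$ has probability at least $p_0$. It therefore contains a realization $\xi^\sigma$ of the sample noise of devices $2,\dots,K$ with

$$\Pr(\text{bad}\mid\theta,\xi^\sigma)\le p_0/4 .$$

Let $\Omega$ be the set of realizations of device 1's sample noise that lie in $F_1^0$, give $S_1\ge N/K$, and are good when paired with each of $\xi^+$ and $\xi^-$. Then $\Pr(\Omega)\ge p_0/2$.

Write $t=S_1/N$ and $w=W_1(S_1)$. Under $\xi^\sigma$, the quantities

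$$t^\sigma=\sum_{k\ge2}S_k/N,\qquad w^\sigma=\sum_{k\ge2}W_k(S_k)$$

are fixed. The corresponding aggregate $z^\sigma$ satisfies

$$\zeta^\sigma:=\sqrt N(z^\sigma-\theta)=\frac{w+w^\sigma}{t+t^\sigma}. \tag{12}$$

On $\Omega$ we have $1\le t+t^\sigma\le K$. By (1), $t\le1-\kappa$, so $t^\sigma\ge\kappa$. The events of Step 1 also give $\|w+w^\sigma-\sigma\mu t^\sigma\mathbf e_1\|\le K$. The first coordinate of $\sigma\zeta^\sigma$ is therefore at least $(\mu\kappa-K)/K=1/K$. Consequently,

$$\|\zeta^\sigma\|\le K+\mu,\qquad\|\zeta^+-\zeta^-\|\ge2/K. \tag{13}$$

*Step 4: Recovering the size.* Let $x^\sigma$ be the noiseless received signal under $\xi^\sigma$. Partition $\Omega$ into classes according to the pair of cubes that contain $x^+$ and $x^-$.

By (11) and (13), the first cube belongs to $\mathcal Q(\theta)$. Device 1 sends the same signal in both cases, so $x^+-x^-$ is a fixed vector. Given the first cube, there are thus at most $2^d$ choices for the second. The number of classes is $O(\eta^{-d/2})$.

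Take two members of one class, and mark the second with tildes. By (11), $\|\zeta^\sigma-\tilde\zeta^\sigma\|\le6B\varepsilon$. By (12),

$$\|w-\tilde w-(t-\tilde t)\zeta^\sigma\|=(\tilde t+t^\sigma)\|\zeta^\sigma-\tilde\zeta^\sigma\|\le6KB\varepsilon,\qquad\sigma=\pm1 .$$

Comparing the two signs and using (13) gives $|t-\tilde t|\le6K^2B\varepsilon$. It follows that $\|w-\tilde w\|\lesssim\varepsilon$.

*Step 5: Counting.* On each class, $W_1$ visits a fixed ball of radius $O(\varepsilon)$ during a fixed window of $O(L_\varepsilon)$ consecutive sizes, all at least $N/K$. At these sizes, $W_1(s)$ has density $O(1)$. By Lemmas 1 and 2 and (3), each class has probability $O(H(\varepsilon))$. Therefore

$$p_0/2\le\Pr(\Omega)\lesssim\eta^{-d/2}H(\varepsilon),$$

which is (9).

For an oblivious scheme, the window consists of one size. Each class then has probability $O(\varepsilon^d)$, which gives $\varepsilon^2\gtrsim\eta$. This completes the proof of Theorem 1. ∎

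## VI. Numerical Values of the Exponent

Suppose $N\asymp\eta^{-b}$ with $b>0$. By Theorem 1, the optimal cost is $\eta^{\Delta_b+o(1)}$ as $\eta\to0$, where

$$\Delta_b=\max\Big\{1,\ \min\Big\{\Delta,\ \frac{d+2b}{d+1}\Big\}\Big\}.$$

The table evaluates this formula. The optimal oblivious exponent is $1$ in every entry.

| | $b=1/2$ | $b=1$ | $b=3/2$ | $b\ge2$ |
|---|---|---|---|---|
| $d=1$ | $1$ | $3/2$ | $2$ | $2$ |
| $d=2$ | $1$ | $4/3$ | $5/3$ | $2$ |
| $d=3$ | $1$ | $5/4$ | $3/2$ | $3/2$ |
| $d=10$ | $1$ | $12/11$ | $10/9$ | $10/9$ |

Looking at the samples improves the exponent exactly when $b>1/2$. At $b=1/2$, the weight error caused by one extra sample is already comparable to the error of linear transmission.

## VII. Conclusion and Further Discussion

For Gaussian gradients under assumption (1), we have determined the best error attainable by data size selection, up to a logarithmic factor. Sizes chosen without seeing the samples, as in [1], give exponent one. With large datasets, sample-dependent sizes raise the exponent to $2$ for $d=1$ and to $d/(d-1)$ for $d\ge2$, and no code does better.

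The gain in exponent vanishes as $d$ grows. It is therefore most relevant to low-dimensional tasks, such as the sensor fusion suggested in [1]. If each coordinate may use its own data size, running the scalar scheme on each coordinate gives cost $O(\eta^2\Lambda^2)$ per coordinate in any dimension, provided $N\ge\eta^{-2}$.

A factor of $\Lambda^\gamma$ remains between our bounds, except in the cases covered by Theorem 2. We have not tracked how the constants depend on $d$ and $K$, and we make no claim about moderate SNR or about convergence over many training rounds.

## Appendix A: Proof of Lemma 1

Put $M=r^2N\le L/2$ and $J=\int_0^L\min\{1,(M/u)^{d/2}\}\,du$. The integrand is nonincreasing, so $\max\{1,J\}\le G(L,r)\le1+J$. Integration gives

$$J=2\sqrt{ML}-M\ \ (d=1),\qquad J=M\big(1+\ln(L/M)\big)\ \ (d=2),\qquad M\le J\le3M\ \ (d\ge3).$$

Part (b) follows from $V(L,r)\le Lr^d/J$.

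For part (a), take $r=\varepsilon$ and $L=L_\varepsilon$, so that $M\le\varepsilon L\le L/2$. If $\varepsilon N\le1$, then $L=1$ and $V=\varepsilon^d=H(\varepsilon)$.

Otherwise, $L\asymp\varepsilon N$, $L/M\le2/\varepsilon$ and $H(\varepsilon)=\min\{N\varepsilon^{d+1},\varepsilon^\nu\}$. For $d=1$, the estimates above give $G\asymp1+\varepsilon^{3/2}N$. For $d\ge2$, they give

$$1+\varepsilon^2N\lesssim G\lesssim(1+\varepsilon^2N)\,\ell(\varepsilon).$$

Substituting into $V\asymp N\varepsilon^{d+1}/G$ proves (a). ∎

## Appendix B: Proof of Lemma 2

If the process is finite, extend it by further independent increments. Let $Z$ count the indices $0\le j<2L$ with $\|U_j-c\|\le2r$. Convolution does not increase the supremum of a density, so $\mathbb EZ\lesssim fLr^d$.

Condition on the first visit to the ball of radius $r$ occurring at a time $i<L$. For $1\le j<L$, the increment $U_{i+j}-U_i$ is centered Gaussian with variance at most $4j/N$ per coordinate. Its norm is at most $r$ with probability $\gtrsim\min\{1,(r^2N/j)^{d/2}\}$. The conditional mean of $Z$ is thus $\gtrsim G(L,r)$. Hence the probability of a visit before time $L$ is $\lesssim\mathbb EZ/G(L,r)\lesssim fV(L,r)$. ∎

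## Appendix C: Proof of Lemma 3

Let $(x,v)$ and $(x',v')$ be $u$-accurate. Let $p$ and $p'$ be the densities of $x+n$ and $x'+n$, so that $\int\sqrt{pp'}=e^{-\|x-x'\|^2/8}$. By the triangle and Cauchy–Schwarz inequalities,

$$\|v-v'\|\int\sqrt{pp'}\le\int\big(\|\psi-v\|+\|\psi-v'\|\big)\sqrt{pp'}\le2u .$$

If some accurate pair $(x',v')$ has $x'\in Q$, take $c_Q=v'$. Otherwise take $c_Q=0$. ∎

## Appendix D: Proof of Lemma 4

Given $g_1,\dots,g_s$, the law of $\theta$ is $\mathcal N(m_s,I/(s+\alpha))$. For a fixed seed, the event $\{S=s\}$ is determined by these samples, and on that event so is $x$. The noise $n$ is independent. Therefore

$$\mathbb E\|\psi(y)-\theta\|^2=\mathbb E\|\psi(y)-m_S\|^2+\mathbb E\frac d{S+\alpha}.$$

Equation (4) follows from the identity

$$\frac1{S+\alpha}-\frac1{N+\alpha}=\frac1{(N+\alpha)^2}\left(N-S+\frac{(S-N)^2}{S+\alpha}\right).$$

The process $m_s$ is a Gaussian martingale with covariance $(1/\alpha-1/(s+\alpha))I$, so its increments are independent. For $s\ge N/2$, each increment of $\sqrt N\,m_s$ has variance

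$$\frac{N}{(s+\alpha)(s+1+\alpha)}\le\frac4N$$

per coordinate. Each coordinate of $\sqrt N\,m_s$ has variance

$$\frac{N\tau^2s}{s+\alpha}\ge\frac{N\tau^2}3\ge\frac{1+N\tau^2}6,$$

which gives the density bound. ∎

## Appendix E: Proof of Lemma 5

Consider a scalar Gaussian of variance $v$ and arbitrary mean, reduced modulo $\delta$. Its density is a sum of values of a unimodal function over a grid of spacing $\delta$, so it is at most $1/\delta+(2\pi v)^{-1/2}$.

If $v\ge v_0$ with $v_0\asymp\delta^2$, this density is also $\gtrsim1/\delta$. Indeed, it is an average of translates of the reduced density for variance $v_0$, which is everywhere at least $(2\pi v_0)^{-1/2}e^{-\delta^2/(8v_0)}$.

Let $N_k/2\le s'<s'+j\le D_k$. Given $\theta$ and the first $s'$ samples, $U_k(s'+j)$ has independent Gaussian coordinates of variance

$$\frac{N_k^2\,j}{N(s'+j)^2}\asymp\frac jN .$$

Put $\chi=(\varepsilon/\delta)^d$. By the upper density bound, the conditional probability that $U_k(s'+j)\in\mathcal T$ is

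$$\lesssim\chi+\min\{1,(\varepsilon^2N/j)^{d/2}\}.$$

If $j\ge L$, then (5) and the lower density bound show that this probability is $\gtrsim\chi$.

Now condition on $\theta$ and the first $s$ samples. Let $Z$ count the indices $i\in[L,2L)$ with $U_k(s+i)\in\mathcal T$. Then $\mathbb EZ\gtrsim L\chi$. Conditioning at the earlier index of each pair gives

$$\mathbb EZ^2\lesssim\big(L\chi+G(L,\varepsilon)\big)\,\mathbb EZ .$$

By Cauchy–Schwarz and (5),

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\gtrsim\frac{L\chi}{L\chi+G(L,\varepsilon)}=\frac{V(L,\varepsilon)}{V(L,\varepsilon)+\delta^d}\ge\frac12 .\qquad∎$$
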